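\documentclass[conference,10pt]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed,color}
\definecolor{shadecolor}{rgb}{0.9,0.9,0.9}

\newcommand{\WALK}{\textsc{Walk}}
\newcommand{\RELEASE}{\textsc{Release}}
\newcommand{\MATCH}{\textsc{Match}}
\newcommand{\BUNDLE}{\textsc{Bundle}}
\newcommand{\PLACE}{\textsc{Place}}
\newcommand{\SHARE}{\textsc{Share}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\lag}{\operatorname{lag}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\load}{\operatorname{load}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Near-Optimal Online Migration of Many Services\\
under Node Capacities and Uniform Migration Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
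\maketitle
\sloppy

\begin{abstract}
A virtualized network hosts many services at once. When the nodes
near its users are full, a service can follow the demand only by
displacing another service, which may in turn displace a third. The
known logarithmic competitive ratios for service migration in
virtual networks concern a single service and do not capture this
competition.

This paper considers $m$ services of unit size, each with one server,
on $n$ nodes with arbitrary integer capacities. A request costs its
distance to the server, and all migrations cost the same. We present
a randomized online algorithm that never exceeds a capacity and has
competitive ratio
$O(\log(nm\Delta))\cdot 2^{O(\sqrt{\log\log\Delta})}$ against an
oblivious adversary, where $\Delta$ is the ratio of the largest to the
smallest distance. The offline optimum has the same capacities, and
the network may be completely full. For hop-count distances, this
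determines the optimal randomized ratio, in the worst case over all
networks, to be $\log(nm)$ up to a factor $(\log n)^{o(1)}$. The upper
bound extends to convex costs on the number of services per node.
\end{abstract}

\section{Introduction}

The demand for a networked service shifts between cities and time
zones. Network virtualization allows the service to follow: its server
can be moved to a substrate node close to the current users. Every
such move transfers a large state, and it has to be decided without
knowing where the next requests will come from.

Arora, Bienkowski, Feldmann, Schaffrath and Schmid~\cite{arora}
study this tradeoff as an online problem. In their model the two costs
depend on different resources. An access pays for latency, while a
migration pays for bandwidth. In particular, within one provider with
equal link bandwidths, every migration has the same cost $\beta$,
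however far the server travels. Their general model contains a set of
services and a capacity for each node. Their analysis treats one
server, for which they obtain the ratio $O(\log n)$.

The purpose of virtualization, however, is that services \emph{share}
the substrate. An online algorithm then faces two questions. It must
find out where each service belongs, which costs a factor of about
$\log n$. It must also find out which service can give way at a full
node. This is a paging problem and costs a factor $\log m$. Do these
two factors add up, or do they multiply?

There are two reasons to expect a product. A network decomposes into
about $\log n$ levels of nested regions, and each region behaves like
a cache. One offline migration, at cost $\beta$, changes the contents
of a cache on every level, so the online algorithm seems to need a
separate search on every level. Moreover, even if a single search
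served all levels, every wrong guess could set off a chain of
displacements through the hierarchy. We show that both effects can be
avoided, so that the two factors essentially add up.

\subsection{Related Work}

\textbf{Service Migration.} The single-server problem is treated
in~\cite{arora,ton}. As noted in~\cite{arora}, a lower bound of
$\Omega(\log n/\log\log n)$ follows from online function
tracking~\cite{swat}. Several servers are considered
in~\cite{hotice,wang}. There the servers are replicas of one service,
and the ratios grow at least linearly with their number. To the best
of our knowledge, no ratio polylogarithmic in $n$ and $m$ has been
published for distinct services under exact node capacities in this
cost model.

\textbf{Limited Memory.} The closest classical problem is
\emph{constrained file migration}~\cite{albers,bartal}, in which moving
a file costs a fixed multiple of the distance. Bartal's
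algorithm~\cite{bartal}, combined with the tree embedding
of~\cite{frt}, has ratio $O(\log n\cdot\log C)$ for total capacity $C$;
see also~\cite{elkin}. In that model the costs of a move on the
different tree levels form a geometric series, so it is affordable to
charge the move on every level. This is not the case for uniform
migration costs. Chrobak et al.~\cite{chrobak} study uniform costs in
a cache of size $k$ whose slots form a hierarchy of height $h$. They
allow several copies of a page and obtain the ratio $O(h^2\log k)$.
Li et al.~\cite{li} obtain a constant ratio for hierarchical caching
with capacities enlarged by a factor $O(h)$.

\textbf{Reallocation.} Bender et al.~\cite{bender} maintain a schedule
of unit jobs with few reassignments, provided that there is enough
slack. We borrow their idea of stopping chains of displacements by
spare reservations. In our setting the slack first has to be created,
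and the reserved objects themselves appear and disappear. Bhattacharya
et al.~\cite{chasing} maintain fractional solutions of general packing
and covering constraints with logarithmic competitive ratio, allowing
a $(1+\varepsilon)$ violation of the packing constraints.

\textbf{Online Algorithms.} Our problem is a metrical task
system~\cite{bls} with up to $n^m$ states, for which the general
bound~\cite{bcll} is $O(m^2\log^2 n)$. We use several known ideas:
moving towards the requests one tree edge at a time~\cite{black},
multiplicative updates for covering and paging~\cite{alon,bbn},
rounding by exponential clocks~\cite{bcn}, reacting to a request with
probability inversely proportional to the migration
cost~\cite{westbrook}, and simulating a round in continuous
time~\cite{bls}.

\subsection{Contributions and Organization}

Section~\ref{sec:model} states the model.
Section~\ref{sec:tree} contains the main technical result, an algorithm
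for hierarchies of depth $h$ that pays
$(h+\log m)\cdot 2^{O(\sqrt{\log h})}$ per offline migration. Its two
main new parts are a matching rule under which chains of displacements
die out quickly, and a way of bundling the overload of many levels so
that it can be passed from one service to another as a whole.
Section~\ref{sec:general} derives the ratio
$O(\log(nm\Delta))\cdot2^{O(\sqrt{\log\log\Delta})}$ for unit-size
services with uniform migration cost in arbitrary networks, and adds
convex load costs. Section~\ref{sec:lower} recalls lower bounds which
show that, for hop-count distances, this is optimal up to a factor
$(\log n)^{o(1)}$, and that randomization is necessary.
Section~\ref{sec:conclusion} concludes.

\section{Architecture}\label{sec:model}

We use the single-provider, constant-bandwidth setting
of~\cite{arora}, now with many services.

\subsection{General Cost Model}

The substrate has a set $V$ of $n\ge2$ nodes and a latency metric $d$.
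We scale all costs so that distances between distinct nodes lie in
$[1,\Delta]$. If $d$ counts hops, then $\Delta<n$. Node $v$ has an
integer capacity $c(v)\ge0$. There are $m\le\sum_v c(v)$ services.
Each has one server, which needs one unit of capacity. A
\emph{placement} $\pi$ maps the services to nodes such that
$|\pi^{-1}(v)|\le c(v)$ for all $v$.

An initial placement $\pi_0$ and a migration cost $\beta>0$ are given.
Round $t\ge1$ proceeds as follows.
\begin{enumerate}
\item A finite multi-set $\sigma_t$ of requests $(a,i)$ arrives, each
naming an access point $a\in V$ and a service $i$.
\item The algorithm chooses a placement $\pi_t$. It pays $\beta$ for
every $i$ with $\pi_t(i)\ne\pi_{t-1}(i)$.
\item It pays the access cost $\sum_{(a,i)\in\sigma_t}d(a,\pi_t(i))$.
\end{enumerate}

\subsection{Competitive Analysis}

A randomized algorithm is \emph{$\rho$-competitive} if, on every
request sequence fixed in advance, its expected cost is at most $\rho$
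times the optimal offline cost, plus a constant independent of the
sequence. Both sides start from $\pi_0$ and obey the same capacities.
In our upper bounds the additive constant is zero. We do not bound
running times. Throughout, $\log x$ stands for $\log_2\max\{x,2\}$.

\section{Competitive Migration in Hierarchies}\label{sec:tree}

Fix a rooted tree of depth at most $h$, for an integer $h\ge4$, whose
leaves are the nodes of $V$. Its vertices are called \emph{regions},
and all regions except the root are \emph{proper}. We write
$X\preceq T$ if $X$ lies in the subtree of $T$, including $X=T$. Let
$c(T)$ be the total capacity of the leaves in this subtree.

In the \emph{tree game}, the input is a sequence of \emph{probes}
$(i,T)$, where $i$ is a service and $T$ is a proper region. A placement
$\pi$ \emph{misses} the probe if $\pi(i)\not\preceq T$. The algorithm
pays $1$ if its current placement misses. Afterwards it may change the
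placement, paying $1$ per moved service. For the analysis we fix a
probe sequence and an offline sequence of placements starting from
$\pi_0$. Let $F^*$ be its number of misses and $M^*$ its number of
moves. We use the parameters
\[
L=\lceil\sqrt{\log h}\,\rceil,\qquad b=2^L,\qquad \kappa=10b .
\]
Note that $b^L\ge h$ and $\ln h\le L^2\ln2\le b$.

The algorithm is built in stages. \WALK\ chooses a desired region for
each service, and these wishes may exceed the capacities. \RELEASE\
allows some services to leave their desired regions. \BUNDLE\ decides,
with the subroutine \MATCH, which of them makes room for which unit of
overload. \PLACE\ turns these decisions into a placement. No stage
depends on the random choices of a later one.

\subsection{The \WALK\ Algorithm}

Every service $i$ has a desired region $g_i$, called its
\emph{center}. For each proper region $X\succeq g_i$ it also has a
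\emph{weight} $q_i(X)$, which expresses its willingness to leave $X$.
Weights lie on the ladder
\[
0<\delta<2\delta<4\delta<\dots<1,\qquad
\delta=2^{-\lceil\log(mh)\rceil}.
\]
To \emph{raise} or \emph{lower} a weight is to move it by one rung.
Lowering $0$ has no effect. Define
\[
J(T)=\{i:g_i\preceq T\},\quad D(T)=\max\{0,|J(T)|-c(T)\}.
\]
We call $D(T)$ the \emph{excess} of $T$. The root has excess zero. For
$i\in J(T)$, let $Q_i(T)$ be the sum of $q_i(X)$ over all proper
$X\succeq T$. A state is \emph{covered} if every proper region $T$
satisfies
\begin{equation}\label{eq:cover}
\sum_{i\in J(T)}\min\{1,Q_i(T)\}\ \ge\ 9\kappa\,D(T).
\end{equation}

\begin{shaded}
Initially $g_i=\pi_0(i)$ and all weights are $0$. A center moves by
\emph{steps} along single edges. A step down to a child $C$ creates
the weight $q_i(C)=1$, and a step up from $C$ deletes $q_i(C)$.

On a probe $(i,T)$ with $g_i\preceq T$, \WALK\ lowers $q_i(X)$ for all
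proper $X\succeq T$. On any other probe $(i,T)$, it moves $g_i$ one
step towards $T$.

Then, while some region $T$ violates~\eqref{eq:cover}, it
\emph{pushes} $T$: each $i\in J(T)$ with $Q_i(T)\ge1$ takes one step
up, and each other $i\in J(T)$ raises $q_i(X)$ for all proper
$X\succeq T$.
\end{shaded}

Let the \emph{work} $Z$ be the total number of steps plus the total
amount added to weights by pushes.

\begin{lemma}\label{lem:walk}
After every probe, \WALK\ reaches a covered state. Moreover,
$Z=O(b)\cdot(F^*+(h+\log m)M^*)$.
\end{lemma}
\begin{proof}
Let $\pi^*$ be the current offline placement, and let $\ell_i$ be the
lowest common ancestor of $g_i$ and $\pi^*(i)$. Put
\[
\lag_i=\depth(\pi^*(i))-\depth(\ell_i).
\]
If $g_i=\ell_i$, put $\err_i=0$. Otherwise let $X_i$ be the child of
$\ell_i$ with $X_i\succeq g_i$, and let $\err_i$ be
$\depth(g_i)-\depth(\ell_i)$ plus the number of raises that would bring
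$q_i(X_i)$ to $1$. The potential
\[
\Phi=\sum_i(\lag_i+27\kappa\err_i)
\]
is nonnegative and initially zero. An offline move increases it by
$O(\kappa(h+\log m))$.

A step down to $C$ decreases $\lag_i$ by one if $\pi^*(i)\preceq C$,
and otherwise increases $\err_i$ by one. A step up from $C$ increases
$\lag_i$ by one if $\pi^*(i)\preceq C$, and otherwise decreases
$\err_i$ by at least one.

Consider a probe $(i,T)$ with $\pi^*(i)\preceq T$. A step towards $T$
either enters a region $C\succeq T$ from above or leaves a region
incomparable with $T$. In both cases $\Phi$ drops by at least one.
Lowering the weights does not affect $\Phi$, since $X_i\succeq T$ would
imply $\pi^*(i)\preceq X_i$. If instead $\pi^*$ misses the probe, then
the step or the lowering increases $\Phi$ by at most $27\kappa$.

Now consider a push of $T$, and let $D=D(T)\ge1$ before the push. As
\eqref{eq:cover} is violated, the push takes at most $9\kappa D$ steps,
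and its work is at most $9\kappa D+mh\delta\le18\kappa D$. Hence
$\sum_i\lag_i$ grows by at most $9\kappa D$, and no $\err_i$ grows.
Since $\pi^*$ obeys the capacities, at least $D$ services in $J(T)$
have $\pi^*(i)\not\preceq T$. Each of them has $X_i\succeq T$, so its
$\err_i$ drops by at least one, whether it steps up or raises its
weights. Thus $\Phi$ drops by at least $18\kappa D$. This shows that
the pushes terminate and that $\Phi$ pays for their work. Summing over
all events gives the bound.
\end{proof}

Including creations, the weights increase by at most $Z$ in total.
They start at zero, so they also decrease by at most $Z$ in total.

\subsection{The \RELEASE\ Algorithm}

Next we turn the weights into permissions to leave. It will be
important to have many more permissions than units of excess.

\begin{shaded}
At the start, \RELEASE\ draws an independent exponential variable
$\xi_{i,X}$ of rate $1$ for every service $i$ and proper region $X$. In
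a covered state, the \emph{score} of $i\in J(T)$ at a proper region $T$
is
\[
z_i(T)=\min_{\text{proper }X\succeq T}\ \xi_{i,X}/q_i(X),
\]
where division by zero gives $\infty$. Region $T$ \emph{selects} $i$ if
$z_i(T)\le1$, or if $z_i(T)$ is among the $\kappa D(T)$ smallest scores
at $T$. The \emph{release path} $P_i$ consists of all regions from
$g_i$ up to the highest region that selects $i$. It is empty if no
region selects $i$.
\end{shaded}

The scores at $T$ are independent and exponential with rates $Q_i(T)$.
By~\eqref{eq:cover}, at least $9\kappa D(T)$ of them are finite, so the
selection is almost surely well defined.

\begin{lemma}\label{lem:release}
The release paths computed after each probe have the following
properties.
\begin{enumerate}
\item[(a)] Every region $T$ lies on at least $\kappa D(T)$ paths.
\item[(b)] If $i\in J(T)$, then $\Pr[T\in P_i]\le2Q_i(T)$.
\item[(c)] The expected total number of path changes is $O(bZ)$.
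\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds by construction. For the other parts, fix a covered
state, a region $T$ with $k=\kappa D(T)>0$, and $i\in J(T)$. Let
$\Lambda_T$ be the $k$-th smallest score at $T$ among the services
other than $i$. It is independent of the variables $\xi_{i,X}$.

By~\eqref{eq:cover}, we can greedily form $4k$ disjoint groups of these
other services, each with $\sum_j\min\{1,Q_j(T)\}\in[1,2)$. For
$x\ge1$, a group has no score $\le x$ with probability at most
$e^{-x}$. If $\Lambda_T>x$, this happens in at least $3k$ groups. Since
$k\ge10\ln h$,
\[
\Pr[\Lambda_T>x]\le2^{4k}e^{-3kx}\le e^{-kx/5}\le h^{-2x}.
\]
Therefore $\E[\Lambda_T\mathbf 1_{\Lambda_T>1}]\le2/h^2$. For any
exponential variable $z$ of rate $q$ that is independent of
$\Lambda_T$, we obtain
\begin{equation}\label{eq:rare}
\Pr[z\le\Lambda_T\text{ and }\Lambda_T>1]\le2q/h^2 .
\end{equation}
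If $D(T)=0$, we put $\Lambda_T=0$. Whenever $\Lambda_T\le1$, region $T$
selects exactly the services with score at most $1$.

For (b), suppose that some $T'\succeq T$ selects $i$. Then either
$z_i(T)\le z_i(T')\le1$, or $1<z_i(T')\le\Lambda_{T'}$. The event
$z_i(T)\le1$ has probability at most $Q_i(T)$. By~\eqref{eq:rare}, the
second alternative has probability at most $2Q_i(T)/h^2$ for each of
the at most $h$ regions $T'$.

For (c), we connect the states before and after a probe through
covered states. Steps up and increases of weights
preserve~\eqref{eq:cover}. Starting from either state, lift every
center to the lowest common ancestor of its old and new position. Then
increase every remaining weight to the larger of its two values. Both
sides reach the same state. Over all probes, this uses at most $Z$
steps and changes the weights by at most $2Z$.

A step between $C$ and its parent affects only the selection at $C$,
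and changes at most $\kappa+1$ paths. Now let a weight $q_i(X)$ grow
from $q$ to $q'$, and put $z=\xi_{i,X}/q'$. Every score that changes
becomes $z$. A score of $i$ can thus cross the threshold $1$ only if
$z\le1$, which has probability at most $q'$. Any other change of the
selection at a region $T$ requires $z\le\Lambda_T$ and $\Lambda_T>1$,
and it concerns only $i$ and one further service. By~\eqref{eq:rare},
the expected number of changed paths is at most
$q'+4q'/h\le2q'\le4(q'-q)$.
\end{proof}

\subsection{The \MATCH\ Algorithm}

We now describe a subroutine. Consider a rooted tree with at most $h$
levels whose regions hold \emph{tokens} and \emph{offers}. A token at
$T$ can use an offer located at any $X\preceq T$. Suppose that tokens
simply take offers from the bottom up. Then the loss of one offer can
force a token on every level to take the offer of a higher token.

\MATCH\ avoids this by letting every region keep some spare offers.
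Their number is tuned so that a region absorbs a loss almost as often
as it is hurt by one. For integers $\tau,w\ge0$, let
\[
G(\tau,w)=
\begin{cases}
w & \text{if } w\le\tau,\\
\tau+\tau\,\dfrac{\ln(w/\tau)}{\ln h} & \text{if } \tau<w<h\tau,\\
2\tau & \text{if } w\ge h\tau .
\end{cases}
\]
This function is nondecreasing in $w$. Differentiating each piece and
using $\ln h>1$ gives
\begin{gather}
\min\{\tau,w\}\le G(\tau,w)\le\min\{2\tau,w\},\label{eq:G1}\\
0\le G(\tau+1,w)-G(\tau,w)\le2,\label{eq:G2}\\
\frac{p-1/h}{\ln h}\le G(\tau,w)-G(\tau,w-1)\le1,\label{eq:G3}
\end{gather}
where $w\ge1$ and $p=\min\{1,\tau/w\}$ in the last line.

\begin{shaded}
At the start, every region $T$ draws an independent uniform offset
$\varphi_T\in[0,1)$. \MATCH\ processes the regions from the bottom up.
Suppose that $T$ holds $\tau_T$ tokens and \emph{sees} $w_T$ offers,
namely its own and those passed on by its children. It orders these
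offers uniformly at random, \emph{keeps} the first
$\lfloor G(\tau_T,w_T)+\varphi_T\rfloor$ of them, and passes on the
rest. The first $\min\{\tau_T,w_T\}$ offers form the set $U_T$ of
offers \emph{used} at $T$. The number of \emph{left-over} tokens at $T$
is $s_T=\max\{0,\tau_T-w_T\}$.
\end{shaded}

By~\eqref{eq:G1}, the number of kept offers lies between
$\min\{\tau_T,w_T\}$ and $\min\{2\tau_T,w_T\}$. In particular, the sets
$U_T$ are disjoint. The numbers $w_T$ and $s_T$ depend on the offsets
but not on the random orders.

\begin{lemma}\label{lem:match}
\MATCH\ has the following properties.
\begin{enumerate}
\item[(a)] If $s_T>0$, then in the subtree of $T$, the number of offers
plus the number of left-over tokens is at most twice the number of
tokens.
\item[(b)] Inserting an offer leaves the vector $(s_T)$ unchanged or
decreases one entry by one. Inserting a token changes it by at most
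$2$ in the $\ell_1$-norm.
\item[(c)] Let tokens and offers be inserted and deleted independently
of the random choices of \MATCH. Then the sets $U_T$ can be maintained
online so that, in expectation, $O(\log h)$ offers enter or leave them
per update.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), note that $T$ passes on nothing, so every offer in its subtree
is kept there. At each region $X$, the kept offers and the left-over
tokens together number at most $2\tau_X$.

For (b), suppose that a region sees one additional offer. If it has
left-over tokens, their number drops by one and it still passes on
nothing. Otherwise, by~\eqref{eq:G3}, it passes on zero or one
additional offer, and we repeat the argument at its parent. An
additional token at $T$ either increases $s_T$ by one and has no other
effect, or leaves $s_T$ at zero. In the second case $T$ passes on up to
two offers fewer by~\eqref{eq:G2}, and the first claim applies to each
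of them.

For (c), keep the offsets fixed. It suffices to couple two runs whose
inputs differ in one object so that their sets $U_T$ differ in
$O(\log h)$ offers in expectation. On an update, the algorithm then
samples the new sets from the coupling, conditioned on the old ones.
This preserves their distribution given the offsets.

Let the first run have an additional offer, and follow the path from
its location to the root. Off this path, both runs make the same
choices. We say that a region $T$ is \emph{reached} if the first run
sees there the same offers as the second, plus one offer $x$. Let $w_T$
refer to the first run, and put $p_T=\min\{1,\tau_T/w_T\}$. The second
run uses the order of the first run with $x$ removed. The two sets
$U_T$ then differ only if $x$ is among the first $\tau_T$ offers. This
has probability $p_T$, and in that case they differ in at most two
offers.

If both runs keep equally many offers at $T$, then the first run passes
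on one additional offer, and the parent of $T$ is reached. Otherwise
the first run keeps one offer more, and we say that $T$ \emph{absorbs}.
The two sets of passed-on offers then agree up to the exchange of one
offer for another. Above $T$ we identify these two offers and use the
same orders. So at most one further set $U_X$ differs, in two offers.

Whether $T$ is reached, and the value $p_T$, are determined by the
offsets strictly below $T$. Given these, a reached region absorbs with
probability $G(\tau_T,w_T)-G(\tau_T,w_T-1)$. At most one region
absorbs. By~\eqref{eq:G3},
\[
1\ \ge\ \E\sum_{T\text{ reached}}\frac{p_T-1/h}{\ln h},
\]
and hence $\E\sum_{T\text{ reached}}p_T\le\ln h+1$. The expected total
difference is therefore at most $2\ln h+4$.

Finally, let the first run have an additional token at $T$. We use the
same orders in the subtree of $T$. The sets $U_T$ differ in at most one
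offer, and the second run passes on at most two additional offers.
Condition on the choices in this subtree, and apply the previous
coupling at most twice to the rest of the tree.
\end{proof}

\subsection{The \BUNDLE\ Algorithm}

Every unit of excess at $T$ must be assigned to a different service
whose release path contains $T$. One service may receive units on all
$h$ levels. When its path disappears, we cannot afford to reassign
these units separately. We therefore collect them into bundles, and
bundles of bundles, which can be reassigned as a whole.

For $0\le k\le L$, group the proper regions by the intervals
$(jb^k,(j+1)b^k]$ of their depths. The connected components of these
groups are the \emph{$k$-blocks}. Thus the $0$-blocks are single
regions, and the $L$-blocks are the subtrees of the children of the
root. The whole tree is the only $(L+1)$-block. For a $k$-block $B$
with $k\le L$, let $B^+$ be the $(k+1)$-block containing it. We write
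$\Top(B)$ for the highest region of a block $B$.

\begin{shaded}
Every region $T$ holds $D(T)$ \emph{$0$-tokens}. For $k=0,\dots,L$,
\BUNDLE\ processes the $k$-blocks from the bottom up. In each
$k$-block $B$ it runs an independent copy of \MATCH\ on the $k$-tokens
of $B$, with two kinds of offers:
\begin{enumerate}
\item[(i)] each service $i$ with $\Top(B)\in P_i$ and
$\Top(B^+)\notin P_i$, located at the lowest region of $P_i\cap B$;
\item[(ii)] each $(k+1)$-token in $B^+\setminus B$ that lies below
$\Top(B)$, located at its lowest ancestor in $B$.
\end{enumerate}
At every $T\in B$ it creates $s_T$ new $(k+1)$-tokens. The $k$-tokens
at $T$ are then assigned bijectively to the members of $U_T$ and these
new tokens. The object to which a token is assigned is its
\emph{carrier}.
\end{shaded}

The $k$-tokens at $T$ are named $(k,T,1),(k,T,2),\dots$, so a change in
their number adds or removes the last names. After each probe, every
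copy of \MATCH\ receives the difference between its old and new input
as single updates. A token keeps its carrier if that carrier is still
in $U_T$ or still a $(k+1)$-token at $T$. The other tokens at $T$ are
assigned arbitrarily to the remaining carriers.

The slack $\kappa$ guarantees that in the end all tokens are carried by
services.

\begin{lemma}\label{lem:none}
\BUNDLE\ creates no $(L+1)$-tokens.
\end{lemma}
\begin{proof}
Let $B$ be the $k$-block of a region $T$. Let $N_k(T)$ count the
$k$-tokens of $B$ in the subtree of $T$, and let $R_k(T)$ count the
release paths containing both $T$ and $\Top(B)$. We show by induction
on $k$ that
\begin{equation}\label{eq:norm}
N_k(T)\le\frac{2^k}{\kappa}R_k(T).
\end{equation}
This suffices, because no release path contains the root, and so
$R_{L+1}=0$. For $k=0$, \eqref{eq:norm} is
Lemma~\ref{lem:release}(a).

To pass from $k$ to $k+1$, put $\alpha=2^{k+1}/\kappa\le1$ and go
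through each $(k+1)$-block from the bottom up. If no $(k+1)$-token is
created at $T$, we sum over the children $C$ of $T$ in this block:
\[
N_{k+1}(T)\le\alpha\sum_C R_{k+1}(C)\le\alpha R_{k+1}(T).
\]
Otherwise Lemma~\ref{lem:match}(a) applies at $T$. The subtree of $T$
in $B$ has $R_k(T)-R_{k+1}(T)\ge0$ offers of kind (i). Its offers of
kind (ii) and its left-over tokens together number $N_{k+1}(T)$. Hence
\[
R_k(T)-R_{k+1}(T)+N_{k+1}(T)\le2N_k(T)\le\alpha R_k(T).
\]
As $\alpha\le1$, this gives $N_{k+1}(T)\le\alpha R_{k+1}(T)$.
\end{proof}

Regard every token as a child of its carrier. By
Lemma~\ref{lem:none}, this defines a forest whose roots are the
services. Every token except the $0$-tokens has a child. Let the
\emph{span} of a service be its release path. Let the span of a
$k$-token be the path from its region to the top of its $k$-block. By
the definition of the offers, the span of a token is contained in the
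span of its carrier.

Moreover, the children of a carrier have disjoint spans. Indeed, a
$(k+1)$-token has at most one child in each of the at most $b$
$k$-blocks on its span. A service $i$ has at most one child in each
block where it is an offer. For each $k$ there are at most $b$ such
blocks, since they all lie in the $(k+1)$-block containing the highest
region of $P_i$. Two such blocks cannot be nested: if $B^+\subseteq B'$
and $P_i$ contains $\Top(B)$ and $\Top(B')$, then it also contains
$\Top(B^+)$. In particular, every carrier has at most $b(L+1)$
children.

Consequently, the $0$-tokens descending from service $i$ lie at
distinct regions of $P_i$. List them from bottom to top as
$e_1,\dots,e_r$, and define
\[
\pred(e_1)=i,\quad \pred(e_{j+1})=e_j,\quad \pred(i)=e_r .
\]
If the list is empty, put $\pred(i)=i$. We call services and $0$-tokens
\emph{items}. Thus $\pred$ is a permutation of the items. It changes
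only slowly.

\begin{lemma}\label{lem:pred}
Suppose that a probe changes $u$ release paths, and changes the vector
$(D(T))$ by $u_0$ in the $\ell_1$-norm. Then the expected number of
items that are new or have a new value of $\pred$ is
$O(b^7)\cdot(u+u_0)$.
\end{lemma}
\begin{proof}
Let $u_k$ be the number of $k$-tokens that appear or disappear. For
each $k$, at most $2bu$ offers of kind (i) are inserted or deleted. We
claim that, for all values of the offsets,
\begin{equation}\label{eq:churn}
u_{k+1}\le4(u_k+2bu).
\end{equation}
The numbers of $(k+1)$-tokens are defined for arbitrary inputs, so it
suffices to consider one insertion or deletion in one $k$-block $B$. By
Lemma~\ref{lem:match}(b), it adds or removes at most two
$(k+1)$-tokens in $B$. Let $B_1,B_2,\dots$ be the $k$-blocks above $B$
in $B^+$, in this order. An additional $(k+1)$-token is an additional
offer in $B_1$. If $B_1$ then creates one token fewer, the blocks
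$B_2,B_3,\dots$ have the same number of offers at every region as
before. Otherwise the numbers in $B_1$ are unchanged, and we repeat the
argument with $B_2$. So each added or removed token in $B$ causes at
most one further change. This proves~\eqref{eq:churn}.

It follows that $u_k\le4^k(u_0+3bu)$. Each $(k+1)$-token is an offer in
fewer than $b$ blocks. Since $4^L=b^2$, the copies of \MATCH\ receive
at most
\[
\sum_{k=0}^L(u_k+2bu+bu_{k+1})=O(b^4)\cdot(u+u_0)
\]
updates. The input of a copy depends only on \WALK, on \RELEASE, and on
the offsets of copies processed earlier. Hence
Lemma~\ref{lem:match}(c) applies. Each change in a set $U_T$ or in a
set of tokens makes or breaks $O(1)$ assignments. As $\log h=O(b)$, the
expected number of carriers whose set of children changes is
$O(b^5)\cdot(u+u_0)$. Call these carriers \emph{touched}.

Order the children of each carrier from bottom to top, and consider the
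depth-first tour around each tree of the new forest. The tour starts at
the service, visits $e_1,\dots,e_r$ in this order, and ends at the
service. It thus splits into one stretch from $\pred(x)$ to $x$ for
each item $x$. If a stretch contains no touched carrier, then it also
occurs in the old forest, and $\pred(x)$ is unchanged. A carrier with
$j$ children lies on at most $j+1$ stretches, and
$j\le b(L+1)=O(b^2)$. The bound follows.
\end{proof}

\subsection{The \PLACE\ Algorithm}

It remains to construct a placement. Every leaf $v$ has $c(v)$
\emph{real slots}. For every $0$-token $e$ at a region $T$, we add a
\emph{phantom slot} located at $T$, and we define the center of $e$ to
be the parent of $T$. Intuitively, the phantom slot accommodates a unit
of excess, while $e$ reserves room for it one level higher. A
\emph{seating} is an injective map $S$ from items to slots such that
each item sits in the subtree of its center.

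\begin{lemma}\label{lem:seat}
A seating can be maintained with $O(1)$ changes per step of \WALK.
\end{lemma}
\begin{proof}
Initially there are no tokens, and $\pi_0$ gives a seating. The subtree
of a region $C$ contains $c(C)+\sum_{X\preceq C}D(X)$ slots and the
centers of $|J(C)|+\sum_{X\prec C}D(X)$ items. So exactly
$\max\{0,c(C)-|J(C)|\}$ of its slots are not held by these items.

Let $g_i$ step down from $T$ to $C$. If $|J(C)|<c(C)$ before the step,
some slot in the subtree of $C$ is empty or held by an item with center
$\succeq T$. Service $i$ takes this slot, and its occupant, if any,
takes the old slot of $i$. If $|J(C)|\ge c(C)$, a new $0$-token $e$
appears at $C$. Then $i$ takes the new phantom slot, and $e$ takes the
old slot of $i$.

Let $g_i$ step up from $C$. If $D(C)=0$ before the step, nothing needs
to change. Otherwise a $0$-token $e$ at $C$ disappears. By the count
above, its phantom slot is held by an item $y$ with center $C$. Service
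$i$ takes the slot $S(e)$. If $y\ne i$, then $y$ takes the old slot of
$i$.
\end{proof}

\begin{shaded}
After each probe, \PLACE\ updates \WALK, \RELEASE, \BUNDLE\ and the
seating. It draws a pointer from every service $i$ to the slot
$S(\pred(i))$, and from the phantom slot of every $0$-token $e$ to the
slot $S(\pred(e))$. Every service follows the pointers until it reaches
a real slot, and is placed there.
\end{shaded}

\begin{lemma}\label{lem:place}
\PLACE\ produces a placement $\pi$. If $g_i\preceq T$ and
$T\notin P_i$, then $\pi(i)\preceq T$. The number of services moved
after a probe is at most the number of new pointers.
\end{lemma}
\begin{proof}
Since $\pred$ is a permutation and $S$ is injective, at most one
pointer enters each slot. No pointer enters a service. So the walks
starting at the services are disjoint simple paths. Every phantom slot
has an outgoing pointer, so these paths end in distinct real slots. A
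service whose path has no new pointer stays where it was, and each new
pointer lies on at most one path.

Let $e$ be a $0$-token at $X$. Then $\pred(e)$ is either a service whose
release path contains $X$, or a $0$-token strictly below $X$. In both
cases its center is $\preceq X$. Hence a pointer from a slot at $X$
leads to a slot in the subtree of $X$.

Finally, let $g_i\preceq T$ and $T\notin P_i$. Then $T$ lies strictly
above all of $P_i$. The item $\pred(i)$ is $i$ itself or a $0$-token on
$P_i$, so its center is $\preceq T$. Thus the path of $i$ enters the
subtree of $T$ with its first pointer and never leaves it.
\end{proof}

Combining the stages, we obtain the following result.

\begin{theorem}\label{thm:tree}
In the tree game, the expected cost of \PLACE\ is at most
\[
2^{O(\sqrt{\log h})}\cdot\bigl(F^*+(h+\log m)\,M^*\bigr).
\]
\end{theorem}
\begin{proof}
A probe $(i,T)$ with $g_i\not\preceq T$ causes a step, so there are at
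most $Z$ such probes. By Lemmas~\ref{lem:place}
and~\ref{lem:release}(b), any other probe is missed with probability at
most $2Q_i(T)$, and it decreases the weights by at least $Q_i(T)/2$.
The expected number of misses is therefore at most $5Z$.

A step changes the vector $(D(T))$ by at most one. By
Lemmas~\ref{lem:release}(c) and~\ref{lem:pred}, the expected total
number of changes of $\pred$ is $O(b^8Z)$. By Lemma~\ref{lem:seat}, the
seating changes $O(Z)$ times. Each change of either kind creates at
most one new pointer, so Lemma~\ref{lem:place} bounds the expected
number of moves by $O(b^8Z)$. The theorem follows from
Lemma~\ref{lem:walk} and $b^9=2^{O(\sqrt{\log h})}$.
\end{proof}

\section{Competitive Migration in General Networks}\label{sec:general}

We use the following theorem of Fakcharoenphol, Rao and
Talwar~\cite{frt}. For every $n$-point metric $(V,d)$ with distances in
$[1,\Delta]$, there is a random rooted tree with leaf set $V$ such that
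all leaves have the same depth $O(\log\Delta)$, the length of an edge
depends only on its depth, and the tree distance $d'$ satisfies
$d'(a,v)\ge d(a,v)$ and $\E\,d'(a,v)=O(\log n)\,d(a,v)$ for all
$a,v\in V$.

Such an embedding usually multiplies a competitive ratio by $\log n$.
Here it distorts only the access cost, and in Theorem~\ref{thm:tree}
the factor $h+\log m$ applies only to migrations. The two losses
therefore add up.

Let $\lambda(T)$ be the length of the edge above a proper region $T$.
Then $d'(a,v)$ is the sum of $2\lambda(T)$ over all $T$ with
$a\preceq T$ and $v\not\preceq T$. So the access cost of round $t$ in
the tree has the form
\begin{equation}\label{eq:f}
f_t(\pi)=\sum_{(i,T):\ \pi(i)\not\preceq T}\omega_t(i,T),
\end{equation}
with coefficients $\omega_t(i,T)\ge0$ that are known once $\sigma_t$
has arrived.

\begin{shaded}
\SHARE\ draws the tree once and simulates \PLACE\ on it. In round $t$,
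it generates the probes $(i,T)$ by independent Poisson processes of
rates $\omega_t(i,T)/\beta$ on the time interval $[0,1]$, and feeds
them to \PLACE. Among the placements that \PLACE\ holds during this
interval, \SHARE\ chooses as $\pi_t$ one that minimizes $f_t$.
\end{shaded}

\begin{theorem}\label{thm:main}
Consider $m$ unit-size services with uniform migration cost, and any
offline solution with total access cost $A$ and total migration cost
$M$. The expected cost of \SHARE\ is at most
\[
2^{O(\sqrt{\log\log\Delta})}\cdot
\bigl(A\log n+M\log(m\Delta)\bigr).
\]
In particular, \SHARE\ obeys all capacities and has competitive ratio
$O(\log(nm\Delta))\cdot2^{O(\sqrt{\log\log\Delta})}$.
\end{theorem}
\begin{proof}
Fix the tree. Let $\hat\pi_s$ be the placement of \PLACE\ just before
time $s$ of round $t$. The future of the Poisson processes is
independent of $\hat\pi_s$. So the expected number of misses of \PLACE\
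in this round is
\[
\frac1\beta\,\E\int_0^1f_t(\hat\pi_s)\,ds\ \ge\
\frac1\beta\,\E f_t(\pi_t).
\]
The true access cost of \SHARE\ is at most $f_t(\pi_t)$. Its placements
occur in the same order among those of \PLACE, so it makes at most as
many moves. Hence the expected cost of \SHARE\ is at most $\beta$ times
that of \PLACE.

We apply Theorem~\ref{thm:tree} to every outcome of the Poisson
processes. The offline player of the tree game holds the given offline
placement $\pi_t^*$ throughout round $t$. Then $\beta M^*\le M$ and
$\beta\,\E F^*=\sum_tf_t(\pi_t^*)$. The expectation of this sum over
the tree is $O(\log n)A$. Since $h=O(\log\Delta)$, the claim follows.
\end{proof}

A crowded node may also be slow before it is full. To model this,
suppose that round $t$ additionally reveals, for every node $v$, a
nondecreasing convex function $\load_{v,t}$ on $\{0,\dots,c(v)\}$ with
$\load_{v,t}(0)=0$. The access cost of the round is increased by
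$\sum_v\load_{v,t}(|\pi_t^{-1}(v)|)$.

\begin{theorem}\label{thm:load}
With such convex load costs, there is still a randomized algorithm with
competitive ratio
$O(\log(nm\Delta))\cdot2^{O(\sqrt{\log\log\Delta})}$.
\end{theorem}
\begin{proof}
We may assume $c(v)\le m$. Add a new root whose children are the old
root and an auxiliary leaf of capacity $m$. For every node $v$, add
$c(v)$ auxiliary services $(v,1),\dots,(v,c(v))$, which represent
unused capacity. We extend $f_t$ within the form~\eqref{eq:f}. Service
$(v,j)$ pays $\load_{v,t}(j)-\load_{v,t}(j-1)$ if it is not at $v$. A
real service outside the subtree of the old root pays $Y_t$, the
largest access cost, including load, of any original placement in round
$t$.

An original placement with $k_v$ services at each node $v$ extends as
follows: $(v,1),\dots,(v,k_v)$ go to the auxiliary leaf, and the other
$(v,j)$ stay at $v$. The auxiliary services then pay exactly the load
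cost. We extend $\pi_0$ and the offline solution in this way, which at
most triples the number of offline migrations.

Now run \SHARE\ with the extended $f_t$. Suppose that its placement has
all real services in $V$, with $k_v$ of them at $v$. Then at least
$k_v$ of the services $(v,j)$ are away from $v$. By convexity they pay
at least $\load_{v,t}(k_v)$. In this case we adopt the positions of the
real services. Otherwise $f_t\ge Y_t$, and we keep our previous
placement. In both cases our access cost is at most the value of $f_t$,
and in total we make no more moves than \SHARE. The proof of
Theorem~\ref{thm:main} now applies with at most $m+nm$ services.
\end{proof}

\subsection{Remarks}

The bounds do not depend on $\beta$, on the capacities, or on the
number of requests per round. If the migration costs vary between
$\beta$ and $\mu\beta$, for instance because of unequal bandwidths, one
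can run \SHARE\ with the cost $\mu\beta$. Theorem~\ref{thm:main} then
holds with $\mu M$ in place of $M$. This is the same loss as for a
single server in~\cite{arora}.

\section{Lower Bounds}\label{sec:lower}

Both sources of difficulty mentioned in the introduction give lower
bounds. These are not new. The first is inherited from paging. The
second was observed in~\cite{arora}, and we prove it with the
binary-tree construction that Fotakis~\cite{fotakis} used for facility
location.

\begin{theorem}\label{thm:lower}
For all $n,m\ge2$, there is an instance with $n$ nodes, hop-count
distances and $m$ services on which every randomized algorithm has
competitive ratio $\Omega(\log m+\log n/\log\log n)$. There is also one
on which every deterministic algorithm has ratio $\Omega(m)$.
\end{theorem}
\begin{proof}
It suffices to prove the two terms separately. Surplus nodes are
attached as leaves of capacity zero.

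Take two adjacent nodes with capacities $m-1$ and $1$, and let
$\beta=1$. In each round, two requests for one service arrive at the
first node. View this node as a cache. If an algorithm leaves the
requested service outside, it pays $2$, which covers loading the page
and restoring the cache afterwards. So it yields a paging algorithm
whose number of loads is at most its cost. Conversely, an offline load
costs two migrations. A $\rho$-competitive algorithm thus gives a
$2\rho$-competitive paging algorithm for $m$ pages and cache size
$m-1$. Such an algorithm has ratio at least $\sum_{j<m}1/j$
\cite{fiat}, and at least $m-1$ if it is deterministic~\cite{sleator}.

For the second term, let $k\ge4$ and take a complete binary tree of
depth $k$. Replace every edge between depths $j-1$ and $j$ by a path of
$k^{k-j}$ links. This gives at most $k^k+1$ nodes. Let all of them have
capacity $m$, and let $\beta=k^k$. Only one service is requested. In a
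phase, we choose a uniformly random leaf. In round $j=1,\dots,k$ of the
phase, $k^j$ requests arrive at its ancestor of original depth $j$.

With probability at least $1/2$, the server is at distance at least
$k^{k-j}$ from this ancestor before round $j$. The online algorithm
then pays at least $\beta$, for migration or for access. Its expected
cost per phase is thus at least $k\beta/2$. Moving to the leaf at once
costs at most $\beta+\sum_{j}k^j\cdot2k^{k-j-1}=3\beta$. Independent
phases give the ratio $k/6$, and we can choose
$k=\Omega(\log n/\log\log n)$.
\end{proof}

For hop-count distances we have $\Delta<n$. By Theorems~\ref{thm:main}
and~\ref{thm:lower}, the optimal randomized ratio, in the worst case
over all such instances, lies between
\[
\Omega\!\left(\frac{\log(nm)}{\log\log n}\right)
\quad\text{and}\quad
\log(nm)\cdot2^{O(\sqrt{\log\log n})}.
\]

\section{Conclusion}\label{sec:conclusion}

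This paper studied the migration of many unit-size services that
compete for node capacity, under uniform migration cost. For hop-count
distances and polynomially many services, the ratio is
$(\log n)^{1+o(1)}$. So sharing the substrate costs almost nothing
compared to the ratio $O(\log n)$ for a service that has the network to
itself, even if there is no spare capacity at all.

Our bounds are not tight up to constants. It remains open whether the
factor $2^{O(\sqrt{\log\log\Delta})}$ can be removed, and whether the
term $\log\Delta$ is needed for arbitrary latencies. Services of
different sizes and services with several replicas are not covered by
our analysis.

\end{document}
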